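# Unbiased estimation of risk for covariance matrices under general loss functions

Claude

*Autonomous unpublished manuscript*

## Summary

Stein's approach to covariance estimation requires an unbiased estimator of risk. For $n$ centred normal observations in dimension $p$, we determine the losses under which the change in risk caused by any local, possibly randomized, choice between two estimates can be estimated without bias. If $n\geqslant p$, these are exactly the losses whose increments extend holomorphically in the inverse covariance matrix to a tube domain, with growth matching the smoothness of the choice. If $n<p$, only trivial losses qualify. The criterion admits the Frobenius, Bures and geodesic losses and excludes the operator norm loss. For $n\geqslant p\geqslant2$, the operator norm risk of Stein's isotonized estimator has no unbiased estimator, whereas the Frobenius risk of every square-integrable estimator has one. For Lipschitz estimators we bound its mean squared distance from the realized loss. The bound stays finite as the dimension grows if $p/n$ is bounded away from one, the Lipschitz constant and the population spectrum are bounded, and the risk is $O(p)$.

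*Some key words*: Covariance estimation; Frobenius loss; Operator norm; Stein's estimator; Unbiased estimator of risk; Wishart identity.

## 1. Introduction

An unbiased estimator of risk allows covariance estimators to be constructed, compared and tuned without knowledge of the population covariance matrix $\Sigma$. Stein (1975, 1986) obtained one under the entropy loss and derived his eigenvalue shrinkage estimator from it. The underlying Wishart identity, also due to Haff (1979), replaces a factor $\Sigma^{-1}$ by a derivative, and so applies to losses that are polynomial in $\Sigma^{-1}$, apart from a log determinant. Versions for singular sample covariance matrices appear in Kubokawa & Srivastava (2008), Konno (2009) and Tsukuma (2016). Bailly et al. (2026) develop Stein's method for the Wishart law.

Many losses in current use are not of this form. Under the Frobenius loss, exact risk estimates have been used for linear rules such as tapering (Yi & Zou, 2013; Li & Zou, 2016). Nonlinear rules are usually assessed by sample splitting (Bickel & Levina, 2008) or through random matrix limits (Ledoit & Péché, 2011; Ledoit & Wolf, 2021). Rajaratnam & Vincenzi (2016) used the unbiased estimator of risk to explain the behaviour of Stein's estimator. They closed by asking for such an estimator under other losses, naming the operator norm, and for an identity that would carry the approach to $n<p$.

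To our knowledge, the range of losses for which the approach is possible has not been determined. We give a necessary and sufficient condition for rules that choose between two estimates, and a companion sufficient condition for general estimators with eigenvalues in a fixed interval. The latter covers the Bures loss when $n\geqslant p+1$, and the geodesic loss for Lipschitz estimators when $n\geqslant p+3$. For the Frobenius loss we prove an identity with $\Sigma$ in place of $\Sigma^{-1}$, together with a finite-sample error bound. It holds for all square-integrable estimators when $n\geqslant p$, and for entrywise thresholding whenever $n\geqslant2$. In the other direction, there is no general unbiased estimator of risk under the operator norm loss. When $n<p$, no identity can compare the entropy risks of estimators whose quadratic forms differ on the null space of the sample covariance matrix.

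The tools have a long history. Laplace inversion was used to find unbiased estimators by Washio et al. (1956), and the Hilbert space view of unbiased estimation is due to Barankin (1949) and Parzen (1959). The spaces that arise here are those of Faraut & Korányi (1990), on which multiplication by coordinates was studied by Arazy & Zhang (2003). Our error bound is a covariance analogue of the second-order Stein formula of Bellec & Zhang (2021). All proofs are given in the Supplementary Material below.

## 2. Preliminaries

Let $X$ be a $p\times n$ matrix with independent $N_p(0,\Sigma)$ columns, and put $S=XX^{\mathrm T}$ and $K=\Sigma^{-1}$. Write $\mathscr S$ for the real symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\mathscr P$ for the positive-definite cone. The Frobenius and operator norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|$. The law of $S$ is
$$
(\det K)^{n/2}e^{-\langle K,S\rangle/2}\mu_n(dS),
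$$
where $\mu_n$ is the image of $(2\pi)^{-np/2}dX$. If $n\geqslant p$, then $\mu_n$ has a density $h(S)\propto(\det S)^{(n-p-1)/2}$ on $\mathscr P$, and we set $h=0$ elsewhere. If $n<p$, its support consists of the positive-semidefinite matrices of rank at most $n$.

Statistics and estimators are Borel functions of $S$. The risk of $\delta$ under a loss $L$ is $R(\delta,\Sigma)=E_\Sigma L(\delta,\Sigma)$. A function of $\Sigma$ is *estimable* if it equals $E_\Sigma U$ for a statistic $U$ that is integrable under every $\Sigma$. Estimability on a subset of $\mathscr P$ is defined in the same way. By completeness, $U$ is determined by its expectations on any nonempty open set.

Define the tubes
$$
\mathscr T=\{K_0+\mathrm iY:K_0\in\mathscr P,\ Y\in\mathscr S\},\qquad \mathscr T_\epsilon=\{K_0+\mathrm iY:K_0\succeq\epsilon I,\ Y\in\mathscr S\}.
$$
For a statistic $U$ that is integrable under every $\Sigma$, the transform
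$$
\hat U(K)=\int U(S)e^{-\langle K,S\rangle/2}\mu_n(dS)
$$
is holomorphic on $\mathscr T$, and is bounded on $\mathscr T_\epsilon$ by $|U|_\epsilon=\int|U|e^{-\epsilon\operatorname{tr}S/2}d\mu_n$. For real $K$ it equals $(\det K)^{-n/2}E_\Sigma U$, so estimable functions are real analytic.

Let $D$ be the matrix of operators $D_{ii}=\partial/\partial s_{ii}$ and $D_{ij}=\tfrac12\partial/\partial s_{ij}$ $(i\neq j)$. Applying $2D_{ij}$ to $hU$ multiplies $\hat U$ by $K_{ij}$. This is the Wishart identity that Stein used for the entropy loss
$$
L_1(a,\Sigma)=\operatorname{tr}(aK)-\log\det(aK)-p .
$$

Finally, let $n\geqslant p$, let $l_1>\cdots>l_p$ be the eigenvalues of $S$, and put $\alpha_j=n-p+1+2l_j\sum_{i\neq j}(l_j-l_i)^{-1}$. Stein's isotonized estimator keeps the sample eigenvectors and groups the indices into consecutive blocks. On a block $B$ its eigenvalue is $\sum_{j\in B}l_j/\sum_{j\in B}\alpha_j$, and these values are positive and nonincreasing (Lin & Perlman, 1985). No other property of the algorithm will be used.

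## 3. The unbiased estimator of risk: existence

### 3·1. *The case of $p=1$*

Suppose that an estimate $b$ is replaced by $a$ with probability $g(S)$. The risk changes by
$$
m_{a,b}(K)\,E_\Sigma g(S),\qquad m_{a,b}(K)=L(a,K^{-1})-L(b,K^{-1}). \tag{1}
$$
We therefore need to know whether $m_{a,b}\hat g$ is again a transform. Under the entropy loss, $m_{a,b}$ is affine in $K$, and multiplication by $K$ costs one derivative of $g$. Under squared error it is affine in $1/K$, and no smoothness is needed:
$$
\Sigma\,E_\Sigma g(S)=E_\Sigma\Big\{\frac12\int_0^S g(u)(u/S)^{n/2-1}du\Big\}.
$$
Under absolute error, $m_{a,b}$ has a corner, so (1) is not analytic. These three behaviours persist in higher dimensions.

### 3·2. *The case of arbitrary $p$*

Let $\mathscr O=\mathscr P$ if $n\geqslant p$ and $\mathscr O=\mathscr S$ if $n<p$. Let $\mathscr G_0$ consist of the indicators of Borel sets with compact closure in $\mathscr O$; these give nonrandomized pretest rules. For $k\geqslant1$, let $\mathscr G_k$ consist of the $C^k$ functions from $\mathscr O$ to $[0,1]$ with compact support.

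We say that a real-valued loss on $\mathscr P\times\mathscr P$ *admits unbiased risk estimation at smoothness $k$* if (1) is estimable for all $a,b\in\mathscr P$ and $g\in\mathscr G_k$. Let $\mathscr H_k$ be the class of holomorphic functions $m$ on $\mathscr T$ such that, for every $\epsilon>0$,
$$
\sup_{K\in\mathscr T_\epsilon}(1+\|K\|)^{-k}|m(K)|<\infty. \tag{2}
$$

**Theorem 1.** *Let $k\geqslant0$ be an integer.*

(i) *If $n\geqslant p$, a loss admits unbiased risk estimation at smoothness $k$ if and only if every $m_{a,b}$ extends to a member of $\mathscr H_k$.*

(ii) *If $n<p$, it does so if and only if every $m_{a,b}$ is constant, that is, if and only if $L(a,\Sigma)=f(a)+c(\Sigma)$ for some $f$ and $c$.*

No continuity, convexity or invariance of the loss is assumed. To treat estimators with a continuum of values, we require (2) to hold smoothly in the estimate. Say that $L$ has *order $k$* if
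$$
L(a,K^{-1})=m(a,K)+c(K),
$$
where $m$ is smooth on $\mathscr P\times\mathscr T$ and holomorphic in $K$, and where $m$ and each of its derivatives in $a$ satisfy (2) uniformly for $a$ in compact sets. Call an estimator *$k$-regular* on an open set if, on that set, its values lie in a compact subset of $\mathscr P$ and its weak derivatives up to order $k$ are bounded.

**Theorem 2.** *Let $L$ have order $k$.*

(i) *If $n\geqslant p+1+2k$ and $\delta$ is $k$-regular on $\mathscr P$, then $R(\delta,\Sigma)-c(K)$ is estimable.*

(ii) *Let $n\geqslant p$. If $\delta$ and $\delta'$ agree outside a compact subset of $\mathscr P$ and are $k$-regular on a neighbourhood of it, then $E_\Sigma\{L(\delta,\Sigma)-L(\delta',\Sigma)\}$ is estimable.*

**Proposition 1.** *The following losses have the stated orders, with $c(K)$ equal to $0$ or $\pm\log\det K$.*

| Loss | $L(a,\Sigma)$ | Order |
|---|---|---|
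| Frobenius | $\operatorname{tr}\{(a-\Sigma)^2\}$ | 0 |
| Inverse entropy | $L_1(\Sigma,a)$ | 0 |
| Bures | $\operatorname{tr}\{a+\Sigma-2(a^{1/2}\Sigma a^{1/2})^{1/2}\}$ | 0 |
| Entropy | $L_1(a,\Sigma)$ | 1 |
| Geodesic | $\operatorname{tr}\{\log^2(a^{1/2}Ka^{1/2})\}$ | 1 |
| Log-Euclidean | $\operatorname{tr}\{(\log a-\log\Sigma)^2\}$ | 1 |

When $n\geqslant p$, $E_\Sigma\log\det S+\log\det K$ is constant. For these losses, Theorem 2(i) therefore yields an unbiased estimator of the risk itself.

The estimators obtained in this way generally involve integration. Stein's formula is instead *local*, in the sense that the unbiased estimator of (1) vanishes off the support of $g$. This property singles out his choice of loss.

**Proposition 2.** *Let $n\geqslant p$ and $k\geqslant1$. A loss admits local unbiased risk estimation at smoothness $k$ if and only if every $m_{a,b}$ is a polynomial of degree at most $k$. If this holds with $k=1$, and $L$ is continuous, nonnegative, zero exactly when $a=\Sigma$, and invariant under $(a,\Sigma)\mapsto(AaA^{\mathrm T},A\Sigma A^{\mathrm T})$ for all invertible $A$, then $L$ is a positive multiple of $L_1$.*

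### 3·3. *The entropy loss when $n<p$*

A positive-definite extension of Stein's estimator to $n<p$ must assign a variance to the null space of $S$. The next result applies to any single pair of estimators, and shows that unbiased risk comparisons cannot guide this choice.

**Proposition 3.** *Let $n<p$. Suppose that, on some nonempty open set of $\Sigma$, the entropy risks of $\delta$ and $\delta'$ are finite and their difference is estimable. Then, almost surely, $w^{\mathrm T}\delta w=w^{\mathrm T}\delta'w$ for all $w\in\ker S$.*

## 4. The unbiased estimator of risk under the Frobenius loss

### 4·1. *The case of $p=2$*

The difficult term in the Frobenius risk is $E_\Sigma\langle\Sigma,\delta\rangle$. For $p=2$ we have $\sigma_{12}=-K_{12}/\det K$, and $1/\det K$ is the Laplace transform of $\mu_2$. For $n\geqslant2$, the natural candidate for an unbiased estimator of $\sigma_{12}E_\Sigma g(S)$ is thus
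$$
-\frac1{4\pi h(S)}\frac{\partial}{\partial s_{12}}\int_{0\prec T\prec S}(hg)(S-T)(\det T)^{-1/2}\,dt_{11}dt_{12}dt_{22}. \tag{3}
$$
For $g=1$ this equals $s_{12}/n$. Although (3) contains a derivative, Theorem 3 shows that it is a square-integrable function whenever $g$ is square integrable under every $\Sigma$. Hard thresholding is therefore allowed.

### 4·2. *The case of arbitrary $p$*

Call an $\mathscr S$-valued statistic $G$ a *$q$-block statistic* if $G=\sum_JG_J$, where the sum is over sets $J$ of at most $q$ indices and each term satisfies three conditions: it vanishes outside $J\times J$, it depends only on the submatrix $S_{JJ}$, and it is square integrable under every $\Sigma$. Any statistic that is square integrable under every $\Sigma$ is a $p$-block statistic. Entrywise thresholding of covariances or correlations gives a $2$-block statistic.

Below, $\|\nabla G\|_{\mathrm F}^2$ is the sum of the squared derivatives of the entries of $G$ with respect to the $np$ standard normal entries of $\Sigma^{-1/2}X$. Its expectation is taken to be infinite if $G$ lies outside the Gaussian Sobolev space.

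**Theorem 3.** *Let $G$ be a $q$-block statistic, with $q\leqslant n$ and $p$ arbitrary. There is a unique statistic $U_G$ such that $E_\Sigma U_G=E_\Sigma\langle\Sigma,G\rangle$ for all $\Sigma$. With $\bar G=\Sigma^{1/2}G\Sigma^{1/2}$,*
$$
E_\Sigma\{(U_G-\langle\Sigma,G\rangle)^2\}\leqslant\min\left\{2qE_\Sigma\|\bar G\|_{\mathrm F}^2,\ \frac{2E_\Sigma\|\bar G\|_{\mathrm F}^2+E_\Sigma\|\nabla\bar G\|_{\mathrm F}^2}{n-q+1}\right\}. \tag{4}
$$
*If $n\geqslant p$, then in the sense of distributions, with $\operatorname{adj}$ denoting the adjugate,*
$$
hU_G=2^{p-1}\operatorname{tr}[\operatorname{adj}(D)\{\mu_2*(hG)\}]. \tag{5}
$$

For constant $G$ the left-hand side of (4) equals $2\|\bar G\|_{\mathrm F}^2/n$, so the bound is attained up to the factor $n/(n-q+1)$. By completeness, $U_G$ has minimum variance among unbiased estimators.

**Corollary 1.** *Let $\delta$ be a $q$-block estimator with $2\leqslant q\leqslant n$. Then*
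$$
F_\delta=\|\delta\|_{\mathrm F}^2-2U_\delta+\frac{n\operatorname{tr}(S^2)-(\operatorname{tr}S)^2}{n(n-1)(n+2)}
$$
*is unbiased for its Frobenius risk $R(\delta,\Sigma)$. If $\delta$ is a $C$-Lipschitz function of $S/n$ in the Frobenius norm, then*
$$
E_\Sigma\{(F_\delta-\|\delta-\Sigma\|_{\mathrm F}^2)^2\}\leqslant\frac{\|\Sigma\|^2}{n-q+1}\big[16R(\delta,\Sigma)+\{4+2(2C+1)^2\}R^{\mathrm{ml}}\big], \tag{6}
$$
*where $R^{\mathrm{ml}}=\{\operatorname{tr}(\Sigma^2)+(\operatorname{tr}\Sigma)^2\}/n$ is the risk of $S/n$.*

Take $q=p$, with $p/n$ bounded away from one, $C$ and $\|\Sigma\|$ bounded, and $R(\delta,\Sigma)=O(p)$. Then (6) is $O(1)$, although the loss itself may be of order $p$. Examples of Lipschitz estimators are a fixed Lipschitz function applied to the sample eigenvalues, soft thresholding, and projection onto a closed convex set. Among $N$ such estimators, the one with the smallest $F_\delta$ has expected loss within $O(N^{1/2})$ of the best, because its excess loss is at most twice the largest estimation error.

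Theorem 3 also applies with $G=ww^{\mathrm T}$ when $n\geqslant p$ and the vector $w(S)$ has finite fourth moments under every $\Sigma$. It then gives an exactly unbiased estimator of $E_\Sigma(w^{\mathrm T}\Sigma w)$. This covers the out-of-sample variance of a fitted portfolio, and the prediction error of a fitted linear regression with jointly normal data, both at the full sample size.

## 5. The unbiased estimator of risk under the operator norm loss

The increments of $L(a,\Sigma)=\|a-\Sigma\|$ are not analytic, so this loss fails the criterion of Theorem 1 for every $k$. The obstruction remains for nonrandomized orthogonally invariant estimators. Write $\operatorname{mid}(a)$ for the average of the largest and smallest eigenvalues of $a$.

**Theorem 4.** *Consider the operator norm loss.*

(i) *Let $\delta$ and $\delta'$ agree outside an event on which both take values in a compact subset of $\mathscr P$. If $E_\Sigma\{L(\delta',\Sigma)-L(\delta,\Sigma)\}$ is estimable, even only on $\{\sigma I:\sigma>0\}$, then $E_{\sigma I}\{\operatorname{mid}(\delta')-\operatorname{mid}(\delta)\}=0$ for every $\sigma>0$.*

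(ii) *Let $n\geqslant p\geqslant2$. Neither the risk of Stein's isotonized estimator nor its difference from the risk of $S/n$ is estimable on any neighbourhood of $I$.*

For instance, consider a modification as in (i) that only lowers the largest eigenvalue, and does so with positive probability. Its effect on the risk has no unbiased estimator, however small and smooth the modification is. Part (ii) shows that assuming a bound greater than one on the condition number of $\Sigma$ does not help.

## 6. Discussion

When $n\geqslant p$, losses fall into three groups according to their increments as functions of $\Sigma^{-1}$. Polynomial increments give differential formulae such as Stein's. Other holomorphic increments of polynomial growth give nonlocal formulae; this group contains the Frobenius, Bures and geodesic losses. The remaining losses, including the operator norm, admit unbiased risk estimation at no finite smoothness. When $n<p$ only trivial losses do so, although particular estimators, such as the block estimators of § 4, can still have an unbiased estimator of risk.

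Several questions remain. First, for $k\geqslant1$ the necessity in Theorem 1 uses randomized rules, and we have no necessary and sufficient condition for smooth nonrandomized rules alone. Second, formula (3) requires only low-dimensional integration, but we have no efficient way to evaluate (5) for large $p$. Third, we have no analogue of (6) for the Bures or geodesic loss. Finally, Theorem 4 does not decide whether the operator norm risk of $S/n$ itself is estimable.

## Supplementary material

### S1. *A Paley–Wiener lemma*

For $\Phi$ holomorphic on $\mathscr T$, put
$$
[\Phi]_\epsilon^2=\sup_{K_0\succeq\epsilon I}\int_{\mathscr S}|\Phi(K_0+\mathrm iY)|^2dY .
$$
Let $N_{k,\epsilon}(g)$ be the sum of the norms in $L^2(\mathscr S,e^{-\epsilon\operatorname{tr}S}dS)$ of the weak derivatives of $hg$ of orders $0,\ldots,k$.

**Lemma S1.** *Let $n\geqslant p$.*

(a) *If $\Phi$ is real on $\mathscr P$ and $[\Phi]_\epsilon<\infty$ for all $\epsilon>0$, then $(\det K)^{n/2}\Phi(K)$ is estimable.*

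(b) *If $m$ is holomorphic and $|m(K)|\leqslant M(1+\|K\|)^k$ on $\mathscr T_\epsilon$, then $[m\hat g]_\epsilon\leqslant C_{k,p}MN_{k,\epsilon}(g)$.*

*Proof.* A function in the Hardy space $H^2$ of the tube over an open convex cone is the Fourier–Laplace transform of an $L^2$ function on the dual cone (Stein & Weiss, 1971, Ch. III, Theorem 3.1). Apply this to $\Phi(\epsilon I+\cdot)$ and the self-dual cone $\mathscr P$. We obtain
$$
\Phi(K)=\int_{\mathscr P}u(S)e^{-\langle K,S\rangle/2}dS,\qquad\int|u|^2e^{-\epsilon\operatorname{tr}S}dS<\infty,
$$
and $u$ does not depend on $\epsilon$, by uniqueness. The Cauchy–Schwarz inequality makes the first integral absolutely convergent for every $K\in\mathscr P$. Taking $U=\operatorname{Re}(u)/h$ proves (a).

For (b), the product of $\hat g$ with a monomial in $K$ of degree at most $k$ is a constant multiple of the Laplace transform of a derivative of $hg$. Now use Plancherel's theorem and the inequality $\langle K_0,S\rangle\geqslant\epsilon\operatorname{tr}S$ on $\mathscr P$. ∎

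### S2. *Proof of Theorem 1(i)*

Write $m=m_{a,b}$. Sufficiency follows from Lemma S1, since $N_{k,\epsilon}(g)<\infty$ for $g\in\mathscr G_k$.

For necessity, let $U_g$ be the unbiased estimator of (1), so that $\hat U_g=m\hat g$ on $\mathscr P$. By completeness, $g\mapsto U_g$ extends linearly to the complex span of $\mathscr G_k$. Fix a closed ball $B\subset\mathscr P$. We claim that
$$
|U_g|_\epsilon\leqslant C_{\epsilon,B}\|g\|_{C^k} \tag{7}
$$
for all $C^k$ functions $g$ supported in $B$, with $U_g$ defined by continuity when $k=0$.

If $k\geqslant1$, these functions lie in the span of $\mathscr G_k$. Suppose that $g_j\to g$ in $C^k$ and $|U_{g_j}-V|_\epsilon\to0$. Then $\hat V=m\hat g=\hat U_g$ for real $K\succeq\epsilon I$, so $V=U_g$. The closed graph theorem gives (7).

If $k=0$, we use the Dieudonné–Grothendieck theorem: a finitely additive map from a $\sigma$-field into a Banach space is bounded if its composition with each member of a separating family of continuous linear functionals is bounded (Diestel & Uhl, 1977, § I.3). Apply it to $A\mapsto U_{1_A}$ on the Borel subsets of $B$, with the norm $|\cdot|_\epsilon$ and the functionals $U\mapsto\hat U(K)$ for real $K\succeq\epsilon I$. This gives (7) for simple functions. Uniform approximation extends both (7) and the relation $\hat U_g=m\hat g$ to all bounded Borel functions on $B$.

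Given $\eta>0$, choose $B$ inside $\{\operatorname{tr}S\leqslant\eta\}$, and a smooth nonzero $\chi\geqslant0$ supported in $B$. For $K=K_0+\mathrm iY$, put $g=\chi e^{\mathrm i\langle Y,S\rangle/2}$. Then
$$
\hat g(K)=\hat\chi(K_0)\geqslant c_\eta e^{-\eta\|K_0\|},\qquad c_\eta>0 .
$$
Thus $\hat U_g/\hat g$ is holomorphic near $K$. Any two such ratios agree where both are defined, since $\hat U_g\hat g'=\hat U_{g'}\hat g$ on $\mathscr P$ and hence on $\mathscr T$. They define a holomorphic extension of $m$, and (7) gives
$$
|m(K_0+\mathrm iY)|\leqslant C_{\epsilon,\eta}(1+\|Y\|)^ke^{\eta\|K_0\|}\qquad(K_0\succeq\epsilon I). \tag{8}
$$

To remove the exponential factor, fix $Y$ and $A\succeq0$ with $\|A\|=1$, and consider
$$
f(z)=(1+\|Y\|+z)^{-k}\,m(\epsilon I+zA+\mathrm iY)\qquad(\operatorname{Re}z\geqslant0).
$$
By (8) with $\eta=1$, $f$ is bounded on the imaginary axis by a constant independent of $A$ and $Y$. Also $f(z)=O(e^{\eta|z|})$ for every $\eta>0$. The Phragmén–Lindelöf principle extends the same bound to the half-plane. Every point of $\mathscr T_\epsilon$ arises in this way with $z\geqslant0$, so (2) follows. ∎

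### S3. *Proofs of Theorem 1(ii) and Proposition 3*

Let $n<p$. For a $p\times(n+1)$ matrix $A$, the polynomial $Q(S)=\det(A^{\mathrm T}SA)$ vanishes on the support of $\mu_n$. Let $\partial$ denote the gradient in $K$. For smooth $f$,
$$
Q(-2\partial)\{f(K)e^{-\langle K,S\rangle/2}\}=e^{-\langle K,S\rangle/2}\,Q(S-2\partial)f(K). \tag{9}
$$
In particular, $Q(-2\partial)$ annihilates every transform $\hat U$. The part of $Q(S-2\partial)f$ that has degree $n$ in $S$ is
$$
-2\operatorname{tr}\{\operatorname{adj}(A^{\mathrm T}SA)\,A^{\mathrm T}(\partial f)A\}. \tag{10}
$$
Suppose that $S$ has rank $n$ and $w\in\ker S$. Take the columns of $A$ to be orthonormal eigenvectors for the positive eigenvalues $l_1,\ldots,l_n$, followed by $w$. Then (10) equals $-2l_1\cdots l_n\,w^{\mathrm T}(\partial f)w$.

For Theorem 1(ii), suppose that $m\hat g=\hat U_g$ for all $g\in\mathscr G_k$. Choosing $g$ with $\hat g>0$ shows that $m$ is analytic. By (9),
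$$
\int g(S)e^{-\langle K,S\rangle/2}Q(S-2\partial)m(K)\,\mu_n(dS)=0\qquad(g\in\mathscr G_k).
$$
Hence $Q(S-2\partial)m=0$ for every $S$ in the support of $\mu_n$. That support is a cone, so each homogeneous part in $S$ vanishes, including (10). Every $w$ lies in the kernel of some $S\succeq0$ of rank $n$, and therefore $\partial m=0$. Conversely, if $m$ is constant, take $U_g=mg$.

For Proposition 3, finiteness of the risks implies that $\delta$, $\delta'$ and their log determinants are integrable. If $U$ is unbiased for the risk difference, then on an open set of $K$,
$$
\int\{\langle K,\delta-\delta'\rangle-\log\det\delta+\log\det\delta'-U\}e^{-\langle K,S\rangle/2}\mu_n(dS)=0 .
$$
Apply $Q(-2\partial)$. The expression in braces is affine in $K$ and $Q(S)=0$, so only (10) remains, with $\partial f=\delta-\delta'$. By completeness it vanishes almost surely, simultaneously for all rational $A$ and hence for all $A$. The choice of $A$ made above finishes the proof. ∎

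### S4. *Proofs of Theorem 2 and Propositions 1 and 2*

*Theorem* 2. Let $\chi$ be smooth, compactly supported in $\mathscr P$, and equal to one on the compact set containing the relevant values of the estimators. Fourier inversion and integration by parts give
$$
\chi(a)m(a,K)=\int_{\mathscr S}e^{\mathrm i\langle\xi,a\rangle}m_\xi(K)\,d\xi,\qquad|m_\xi(K)|\leqslant C_{r,\epsilon}(1+\|\xi\|)^{-r}(1+\|K\|)^k
$$
on $\mathscr T_\epsilon$, for every $r$, with $m_\xi$ holomorphic. Put $g_\xi=e^{\mathrm i\langle\xi,\delta\rangle}$ in case (i), and $g_\xi=e^{\mathrm i\langle\xi,\delta\rangle}-e^{\mathrm i\langle\xi,\delta'\rangle}$ in case (ii).

In both cases $N_{k,\epsilon}(g_\xi)\leqslant C_\epsilon(1+\|\xi\|)^k$. In (ii) this follows from compactness of the support. In (i) the exponent of $\det S$ in $h$ is at least $k$. The derivatives of $hg_\xi$ of order less than $k$ therefore vanish on the boundary of $\mathscr P$, so extension by zero creates no boundary terms. Those of order at most $k$ are bounded by $(1+\|\xi\|)^k$ times a polynomial in $\|S\|$.

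The function to be estimated is $(\det K)^{n/2}\Phi(K)$, where $\Phi=\int m_\xi\hat g_\xi\,d\xi$. Lemma S1(b) and Minkowski's inequality give $[\Phi]_\epsilon<\infty$, and Lemma S1(a) applies. ∎

*Proposition* 1. If $K\in\mathscr T_\epsilon$, then $\operatorname{Re}(x^*Kx)\geqslant\epsilon x^*x$ for complex $x$, so $\|K^{-1}\|\leqslant1/\epsilon$. This settles the Frobenius and inverse entropy losses, and the entropy loss is immediate.

In the same way, $\|(tb+K)^{-1}\|=O\{(1+t)^{-1}\}$, uniformly for $t\geqslant0$, $K\in\mathscr T_\epsilon$ and $b$ in a compact subset of $\mathscr P$. Put
$$
r(t,b)=\operatorname{tr}\{(tb+K)^{-1}b\}=p/t-t^{-1}\operatorname{tr}\{(tb+K)^{-1}K\}.
$$
Differentiating the resolvent in $b$ only introduces bounded factors $t(tb+K)^{-1}$. Thus $r(t,b)-p/(1+t)$ and all its derivatives in $b$ are $O\{(1+t)^{-1}\}$. For $t\geqslant1$ they are also $O\{(1+\|K\|)t^{-2}\}$.

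For real $K$, diagonalization gives
$$
\operatorname{tr}\{(a^{1/2}\Sigma a^{1/2})^{1/2}\}=\frac1\pi\int_0^\infty t^{-1/2}r(t,a)\,dt,
$$
$$
\operatorname{tr}\{\log^2(a^{1/2}Ka^{1/2})\}=-2\int_0^\infty\Big\{r(t,a^{-1})-\frac p{1+t}\Big\}\log t\,dt .
$$
By the preceding bounds, these integrals provide holomorphic extensions of orders zero and one respectively. Finally, $\log K=\int_0^\infty\{(1+t)^{-1}I-(tI+K)^{-1}\}dt$ is $O\{\log(2+\|K\|)\}$ on $\mathscr T_\epsilon$, which settles the log-Euclidean loss. ∎

*Proposition* 2. If $m$ is a polynomial of degree at most $k$, take $U_g=h^{-1}m(2D)(hg)$. Conversely, Theorem 1 gives $m\in\mathscr H_k$. On $I+\mathrm i\mathscr S$, $m$ is then the Laplace transform of a distribution $\tau$, and $hU_g=\tau*(hg)$ for smooth $g$. Let $hg$ tend to a point mass at $S_0\in\mathscr P$, with support shrinking to $S_0$. Locality forces $\tau$ to be supported at the origin. Hence $m$ is a polynomial, and (2) bounds its degree.

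For the second assertion, put $\ell(K)=L(I,K^{-1})$. By invariance, $\ell(A^{\mathrm T}KA)-\ell(K)=m_{AA^{\mathrm T},I}(K)$, which is affine in $K$. Averaging over $A$ against a smooth compactly supported density shows that $\ell$ is smooth. Its Hessian is invariant under all congruences, so its value in the direction $B$ has the form
$$
\alpha\operatorname{tr}\{(K^{-1}B)^2\}+\beta\{\operatorname{tr}(K^{-1}B)\}^2 .
$$
If $p=1$ we may take $\beta=0$. If $p\geqslant2$, then on diagonal matrices $\partial_1^2\ell=(\alpha+\beta)/k_1^2$ and $\partial_1\partial_2\ell=\beta/(k_1k_2)$, and equality of the mixed third derivatives gives $\beta=0$.

Thus $\ell+\alpha\log\det K$ is affine and orthogonally invariant, so it equals $c_1\operatorname{tr}K+c_2$. Since $\ell$ has a strict minimum of zero at $I$, we have $c_1=\alpha>0$ and $c_2=-\alpha p$. ∎

### S5. *Proofs of Theorem 3 and Corollary 1*

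We first state the facts about zonal polynomials that we use. For a partition $\kappa$ with $\ell(\kappa)\leqslant p$ parts, let $c_\kappa=C_\kappa/|\kappa|!$, where $C_\kappa$ is the zonal polynomial. Put
$$
\nu=n/2,\qquad(\nu)_\kappa=\prod_{j}\prod_{i=1}^{\kappa_j}\{\nu-(j-1)/2+i-1\}.
$$
Thus $(\nu)_\kappa>0$ if $\ell(\kappa)\leqslant n$, and $(\nu)_\kappa=0$ otherwise.

(Z1) For $Z,W\in\mathscr S$, we have $\sum_{|\kappa|=m}c_\kappa(ZW)=\langle Z,W\rangle^m/m!$, and $c_\kappa(ZW)=0$ if $\ell(\kappa)>\operatorname{rank}W$. If $\|Z\|,\|W\|<1$, then $\det(I-ZW)^{-\nu}=\sum_\kappa(\nu)_\kappa c_\kappa(ZW)$. See Muirhead (1982, Ch. 7).

(Z2) The polynomials on $\mathscr S$ form a direct sum of spaces $\mathscr V_\kappa$, homogeneous of degree $|\kappa|$. In the Fischer norm $|\cdot|$, the space $\mathscr V_\kappa$ has reproducing kernel $c_\kappa(ZW)$ (Faraut & Korányi, 1990). Consequently, a convergent kernel $\sum w_\kappa c_\kappa(ZW)$ with $w_\kappa\geqslant0$ generates the Hilbert space of sums $f=\sum_{w_\kappa>0}f_\kappa$, with $f_\kappa\in\mathscr V_\kappa$ and finite squared norm $\sum|f_\kappa|^2/w_\kappa$.

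(Z3) We have $\langle Z,W\rangle c_\kappa(ZW)=\sum_\lambda b_{\lambda\kappa}c_\lambda(ZW)$, where $\lambda$ ranges over the partitions obtained by adding one box to $\kappa$. If the box lies in row $j$, then
$$
b_{\lambda\kappa}=\Big\{\lambda_j+\frac{\ell(\lambda)-j}2\Big\}\pi_j,\qquad\pi_j=\prod_{i\leqslant\ell(\lambda),\,i\neq j}\Big(1-\frac1{x_j-x_i}\Big),\qquad x_i=2\lambda_i-i .
$$
See Bingham (1974) and Lassalle (1990).

**Lemma S2.** *If $1\leqslant\ell(\lambda)\leqslant q\leqslant n$, then*
$$
\gamma_\lambda=\sum_\kappa b_{\lambda\kappa}\frac{(\nu)_\kappa}{(\nu)_\lambda}\leqslant\min\Big(2q,\ \frac{2|\lambda|}{n-q+1}\Big).
$$

*Proof.* The $x_i$ are distinct integers, so $\pi_j\geqslant0$. Expanding
$$
\prod_i\Big(1-\frac1{z-x_i}\Big)=1-\sum_j\frac{\pi_j}{z-x_j}
$$
at infinity gives $\sum_j\pi_j=\ell(\lambda)$. Multiplying the first identity in (Z1) by $\langle Z,W\rangle$ gives $\sum_\kappa b_{\lambda\kappa}=|\lambda|$.

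For a box in row $j$,
$$
(\nu)_\lambda/(\nu)_\kappa=\lambda_j+(n-j-1)/2 .
$$
This is at least $(n-q+1)/2$, which gives the second bound. It is also at least $y-1/2\geqslant y/2$, where $y=\lambda_j+\{\ell(\lambda)-j\}/2\geqslant1$. Hence $\gamma_\lambda\leqslant2\sum_j\pi_j\leqslant2q$. ∎

*Theorem* 3. Fix $\Sigma$. For $Z\in\mathscr S$ with $\|Z\|<1$, put
$$
\Sigma_Z=\Sigma^{1/2}(I+Z)\Sigma^{1/2},\qquad\tilde g(Z)=E_{\Sigma_Z}g .
$$
Let $\Lambda_Z$ be the likelihood ratio of $\Sigma_Z$ to $\Sigma$. A Gaussian integral gives $E_\Sigma(\Lambda_Z\Lambda_W)=\det(I-ZW)^{-\nu}$. By completeness, the $\Lambda_Z$ span a dense subspace of the statistics that are square integrable under $\Sigma$. Hence $g\mapsto\tilde g$ is an isometry onto the Hilbert space with this kernel. By (Z1) and (Z2), its squared norm is
$$
\|f\|_\nu^2=\sum_{\ell(\kappa)\leqslant n}|f_\kappa|^2/(\nu)_\kappa .
$$

Let $T_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$, acting on functions of $\Sigma^{-1/2}X$. Mehler's formula shows that $T_\rho g$ has transform $\tilde g(\rho^2Z)$. The homogeneous part of $\tilde g$ of degree $m$ therefore corresponds to the Hermite component of $g$ of degree $2m$. Expand $E_{\Sigma_Z}\bar G=\sum_mH_m(Z)$ into homogeneous matrix polynomials. With squared norms summed over matrix entries,
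$$
\sum_m\|H_m\|_\nu^2=E_\Sigma\|\bar G\|_{\mathrm F}^2,\qquad\sum_m2m\|H_m\|_\nu^2=E_\Sigma\|\nabla\bar G\|_{\mathrm F}^2. \tag{11}
$$

The error $U_G-\langle\Sigma,G\rangle$ must have the transform
$$
f(Z)=\langle\Sigma_Z-\Sigma,\,E_{\Sigma_Z}G\rangle=\sum_mf_{m+1}(Z),\qquad f_{m+1}(Z)=\langle Z,H_m(Z)\rangle .
$$
We show that $f$ belongs to the Hilbert space and bound its norm.

First, $H_m$ and $f_{m+1}$ involve only partitions with at most $q$ parts. Indeed, the contribution of $G_J$ to either of them depends on $Z$ only through $A_J^{\mathrm T}ZA_J$, where $A_J$ consists of the columns of $\Sigma^{1/2}$ indexed by $J$. A homogeneous polynomial in this compression is a linear combination of powers of $\langle Z,W\rangle$ with $W=A_JBA_J^{\mathrm T}$. Such a $W$ has rank at most $q$, so the claim follows from (Z1) and (Z2).

Next, the coordinates of $H_m$ belong to the space with kernel
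$$
\mathscr K_m(Z,W)=\sum_{|\kappa|=m,\ \ell(\kappa)\leqslant q}(\nu)_\kappa c_\kappa(ZW).
$$
Let $z_s$ be orthonormal coordinates on $\mathscr S$. By the sum and product rules for reproducing kernels (Aronszajn, 1950), a function $\sum_sz_s\phi_s$, with each $\phi_s$ in this space, belongs to the space with kernel $\langle Z,W\rangle\mathscr K_m(Z,W)$. Its squared norm there is at most $\sum_s\|\phi_s\|_\nu^2$. By (Z3), the coefficient of $c_\lambda$ in this product kernel is $\gamma_\lambda(\nu)_\lambda$ when $\ell(\lambda)\leqslant q$. Hence
$$
\sum_{|\lambda|=m+1,\ \ell(\lambda)\leqslant q}\frac{|(f_{m+1})_\lambda|^2}{\gamma_\lambda(\nu)_\lambda}\leqslant\|H_m\|_\nu^2 .
$$
Since $f_{m+1}$ has no other components, Lemma S2 yields
$$
\|f_{m+1}\|_\nu^2\leqslant\min\Big\{2q,\ \frac{2(m+1)}{n-q+1}\Big\}\|H_m\|_\nu^2 .
$$

Different degrees are orthogonal. Summing over $m$ and using (11), we find that $f=\tilde V$ for a statistic $V$ whose second moment under $\Sigma$ is at most the right-hand side of (4). The statistic $V+\langle\Sigma,G\rangle$ is unbiased for $E_{\Sigma'}\langle\Sigma',G\rangle$ whenever $0\prec\Sigma'\prec2\Sigma$.

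For any two choices of $\Sigma$, these ranges share a nonempty open set, so by completeness the resulting statistics coincide. Their common value is $U_G$, and (4) holds for every $\Sigma$. Finally, both sides of (5) have Laplace transform $\langle\operatorname{adj}K,\hat G(K)\rangle/\det K$. ∎

*Corollary* 1. The standard Wishart moments
$$
E\operatorname{tr}(S^2)=n(n+1)\operatorname{tr}(\Sigma^2)+n(\operatorname{tr}\Sigma)^2,\qquad E\{(\operatorname{tr}S)^2\}=2n\operatorname{tr}(\Sigma^2)+n^2(\operatorname{tr}\Sigma)^2
$$
show that the last term of $F_\delta$ is unbiased for $\operatorname{tr}(\Sigma^2)$. With Theorem 3, this proves unbiasedness.

Fix $\Sigma$, and let $G=(S/n-\Sigma)-2(\delta-\Sigma)$, which is a $q$-block statistic because $q\geqslant2$. For every $\Sigma'$,
$$
E_{\Sigma'}(F_\delta-\|\delta-\Sigma\|_{\mathrm F}^2)=\langle\Sigma'-\Sigma,\,E_{\Sigma'}G\rangle .
$$
By completeness, $F_\delta-\|\delta-\Sigma\|_{\mathrm F}^2=U_G-\langle\Sigma,G\rangle$.

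Now $E_\Sigma\|G\|_{\mathrm F}^2\leqslant2R^{\mathrm{ml}}+8R(\delta,\Sigma)$. Since $S/n-\Sigma$ has Hermite degree two, $E_\Sigma\|\nabla(S/n)\|_{\mathrm F}^2=2R^{\mathrm{ml}}$, and so $E_\Sigma\|\nabla G\|_{\mathrm F}^2\leqslant2(2C+1)^2R^{\mathrm{ml}}$. Replacing $G$ by $\bar G$ multiplies these bounds by at most $\|\Sigma\|^2$, and (4) gives (6). ∎

### S6. *Proof of Theorem 4*

(i) For any $a\in\mathscr S$,
$$
\|a-\sigma I\|=\{\lambda_{\max}(a)-\lambda_{\min}(a)\}/2+|\sigma-\operatorname{mid}(a)| .
$$
The first term contributes the expectation of a bounded statistic to the risk difference, and this is analytic in $\sigma$. Estimability therefore makes
$$
\Delta(\sigma)=E_{\sigma I}\{|\sigma-\operatorname{mid}(\delta')|-|\sigma-\operatorname{mid}(\delta)|\}
$$
analytic on $(0,\infty)$. The function $d(\sigma)=E_{\sigma I}\{\operatorname{mid}(\delta')-\operatorname{mid}(\delta)\}$ is also analytic. By the compactness assumption, $\Delta=d$ for all small $\sigma$ and $\Delta=-d$ for all large $\sigma$. Both equalities extend to $(0,\infty)$, so $d=0$.

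(ii) Let $\delta$ be Stein's isotonized estimator, with first block $\{1,\ldots,r\}$. We have
$$
\sum_{j\leqslant r}\alpha_j=r(n-p+r)+2\sum_{j\leqslant r<i}\frac{l_j}{l_j-l_i}. \tag{12}
$$
In particular $\|\delta\|\leqslant\operatorname{tr}S$. The reciprocals of the block values are nondecreasing, and their mean with weights $\sum_{j\in B}l_j$ is $np/\operatorname{tr}S$. The left-hand side of (12) is therefore at most $np$.

If $r<p$, the right-hand side of (12) exceeds $2l_1/(l_1-l_p)$. Hence on the event
$$
\mathscr E=\{(l_1-l_p)/l_1<2/(np),\ \operatorname{tr}S<np\},
$$
which has positive probability, there is a single block, and $\delta=cI$ with $c=\operatorname{tr}S/(np)<1$.

Let $\Sigma_t=I+te_1e_1^{\mathrm T}$ and $N(t)=\|\delta-\Sigma_t\|$. The risk at $\Sigma_t$ is
$$
E_I\big[N(t)(1+t)^{-n/2}\exp\{ts_{11}/(2+2t)\}\big].
$$
The function $N$ is convex and $1$-Lipschitz. By dominated convergence, the right derivative of the risk at $t=0$ exceeds the left derivative by $E_I\{N'(0+)-N'(0-)\}$. The integrand is nonnegative. It equals one on $\mathscr E$, where $N(t)=1-c+\max(t,0)$ for small $|t|$ because $p\geqslant2$. So the risk has a corner at $I$.

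For $S/n$, the eigenvalues of $S/n-I$ have distinct absolute values almost surely, and the same calculation gives no corner. Thus neither the risk of $\delta$ nor the difference of the two risks is analytic at $I$, and neither is estimable on a neighbourhood of $I$. ∎
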